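# Information-Theoretic Private Mean Estimation with Malicious Security: Server Communication Has a Threshold at One Third

Claude

*Autonomous unpublished manuscript*

**Abstract**

In client–server protocols for distributed mean estimation (DME), each of $n$ clients sends one message to each server, and the servers then communicate to weed out malformed submissions. In PRIME (Bangalore, Cheu and Venkitasubramaniam) this communication is linear in $n$. Batch verification reduces it to roughly the number $t$ of malicious clients.

We show that both dependences can be made polylogarithmic. Suppose that the number of servers is constant, fewer than a third of them are malicious, and the bound $t$ is known. We give an $(\varepsilon,\delta)$-differentially private protocol for vectors in the $d$-dimensional unit ball whose servers send $\tilde O(d/\varepsilon^2)$ bits in total. It guarantees output, needs no setup or computational assumption, and has, up to a constant factor, the error of a trusted curator facing $t$ lying clients.

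The fraction one third is exact for privacy against unbounded adversaries. If a third of the servers may be corrupt, root-mean-squared error $At/n$ requires $\Omega(n/t)-O(\log n)$ bits, for every constant $A\ge1$ and all $\varepsilon,\delta$ below a constant depending on $A$.

## 1 Introduction

*Distributed mean estimation* asks for the average of $n$ vectors in the Euclidean unit ball of $\mathbb R^d$, each held by a different client. In the architecture of Prio [9], every client secret-shares its vector among $k$ servers and leaves. Adding the shares takes no interaction. However, one malformed sharing can ruin the sum, so the servers first certify the submissions. For large $n$, certification accounts for nearly all of their communication.

PRIME [1] extends this architecture to $f$ malicious servers, with guaranteed output delivery and differential privacy (DP). For constant $k$, its servers exchange $O(nd)$ field elements. Two of its design choices prompt this paper. First, it defines security by two properties: the adversary's view is differentially private, and the estimate is accurate. Neither property requires the servers to decide which clients are valid. Second, it assumes $k\ge3f+1$ for the sake of efficiency, although an honest majority suffices for feasibility.

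The best-known way to reduce server communication is batch verification. Whisper [18] tests a whole batch of submissions with one short message, in the random oracle model, and searches the failing batches for the offenders. Its cost still grows linearly with the number $t$ of malicious clients. This is inherent in the approach, since naming $t$ clients out of $n$ takes $\log_2\binom nt$ bits. We therefore ask:

> *Must the servers find the malicious clients in order to neutralize them? If not, for which corruption thresholds can their communication be essentially independent of the number of clients, honest or malicious?*

### 1.1 Our Contributions

Our first result is that the servers need to find only a small sample of the malicious clients. Below, $\tilde O$ hides factors polylogarithmic in $n$, $d$, $1/\varepsilon$ and $1/\delta$.

**Theorem 1.1 (Upper bound, informal).** *Let $k\ge3f+1$ be constant, let $\varepsilon\le1$, and let $t\ge1$ be a known bound on the number of malicious clients. There is a DME protocol with one-message clients and guaranteed output that is $(\varepsilon,\delta)$-DP against unbounded adversaries. Its mean-squared error is*
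$$O\Big(\frac{t^2}{n^2}+\frac{d\log(1/\delta)}{\varepsilon^2n^2}\Big),$$
*and its servers send $\tilde O\big(d+\min\{t,\,d/\varepsilon^2\}\big)$ bits in total.*

This is the error of the Gaussian mechanism run by a trusted curator when $t$ clients lie about their inputs. Merely describing an estimate of small constant error takes $\Omega(d)$ bits. So for constant $\varepsilon$, the communication is optimal up to polylogarithmic factors whenever the error is that small.

Our second result is that the condition $k\ge3f+1$ is necessary.

**Theorem 1.2 (Lower bound, informal).** *There is a constant $c>0$ such that the following holds. Let $k\le3f$ and $\varepsilon\le1$. Consider a protocol with one-message clients and guaranteed output that is $(\varepsilon,\delta)$-DP against unbounded adversaries. Suppose it has root-mean-squared error $\alpha/n$ against $t$ malicious clients, where $\alpha\ge t\ge1$.*

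*(a) If $(\varepsilon+\delta)\alpha\le ct$, its servers send at least $c\,nt/\alpha^2-O(\log n)$ bits.*

*(b) If $\delta\le\varepsilon^2/d$ and $\varepsilon\alpha\le c\sqrt{td}$, its servers send at least $c\,nt/\alpha^4-O(d\log n)$ bits.*

To compare the theorems, fix $k$, $d$ and a large constant $A$, and then fix sufficiently small $\varepsilon$ and $\delta$. For $t=\lceil\sqrt n\rceil$, error $At/n$ costs $O(\log^2n)$ bits if $k\ge3f+1$, and $\Omega(\sqrt n)$ bits if $k\le3f$. For a large constant $t$, the latter bound becomes $\Omega(n)$. Part (b) gives a separation for $\varepsilon=1$ as well, when $\delta\le1/d$, $\log(1/\delta)\ll t\ll d$ and $n$ is large.

The lower bound also covers two servers that both follow the protocol. If their shares are statistically hiding, then limiting one malicious client to constant influence on the sum costs $\Omega(n)$ bits. Thus Whisper's two-server saving has no information-theoretic counterpart.

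**On the Scope of our Results.** The constants in Theorem 1.1 are exponential in $k$. Its error depends on the bound $t$, even if fewer clients misbehave. It also gives up PRIME's guaranteed input inclusion: a malicious server can change the weights of honest inputs by $O(t)$ in total, which the error bound includes. We do not know whether the factor $1/\varepsilon^2$ is necessary, and we do not claim that Theorem 1.2 is tight for all parameters.

### 1.2 Our Techniques

#### 1.2.1 The Protocol

With uniform shares over a field, every malformed sharing must be removed, because each can do unbounded damage. Under DP, shares may instead be integer vectors only $M=\tilde O(\sqrt d/\varepsilon)$ times longer than the input bound, and each server can check this length alone. Then $t$ malformed sharings shift the sum by $O(tM)$.

It suffices to *estimate* this shift to within $O(t)$, and a random sample of $M^2$ offenders does so. To draw the sample cheaply, we attach to each sharing a certificate that is checked by local tests and pairwise equality tests. Two servers can find their few disagreements on a random subset of the clients at a cost nearly independent of the subset's size.

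A malicious server can accuse valid clients. Their shares are long, but they add up to short vectors, so false accusations do little harm.

#### 1.2.2 The Lower Bound

If $k\le3f$, we crash a third of the servers. The rest form two coalitions, each with a private view of every client. Privacy lets us build a chain of messages $b_0,a_0,b_1,a_1,\dots$ in which $(a_u,b_u)$ encodes $0$ and $(a_u,b_{u+1})$ encodes $1$. In this sense every encoding contains a copy of additive sharing over the integers.

We prove that a protocol with little communication responds to the pair $(a_0,b_L)$ as it would to $L$ honest ones. This gives a malicious client influence $L$.

**Comparison with Earlier Techniques.** Short, differentially private shares are due to Talwar [21]. PINE [19] uses them, with a binary encoding of the slack, to verify norms without wraparound. Both works verify every client. Our certificate is the multiplication protocol for replicated sharing [14], run by the client "in the head" [12]. The sampling step combines set reconciliation [15], sampling from sketches [10] and Horvitz–Thompson weights [11]. Letting the servers add the noise is suggested in [1, Remark 3.7].

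The lower bound uses the information-cost method of Bar-Yossef, Jayram, Kumar and Sivakumar [2], and part (b) is a reduction to their gap-$\ell_\infty$ argument. To our knowledge, the new ingredients are the correction by sampling, the chains, and the additivity estimate in Lemma 4.3(ii).

## 2 Security Definition

There are $n\ge2$ clients with inputs $X_i$ in the unit ball, $k$ servers, and an output party $\mathcal O$. Write $\mu=\frac1n\sum_iX_i$. Channels are synchronous, private and authenticated. In the first round, each client uses its input and private coins to send one message to each server. Clients take no further part. The adversary is static, malicious, rushing and computationally unbounded, and it corrupts at most $f\ge1$ servers.

The first two definitions below are the statistical, worst-case-input forms of those in [1].

**Definition 2.1 (Privacy).** A protocol is $(\varepsilon,\delta)$-DP if the following holds for every adversary, which may also corrupt $\mathcal O$ and any number of clients. If $V,V'$ are its views on two inputs that differ at one honest client, then $\Pr[V\in E]\le e^\varepsilon\Pr[V'\in E]+\delta$ for every event $E$.

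**Definition 2.2 (Usefulness).** A protocol is $(t,\alpha)$-useful if, for all inputs and all adversaries corrupting at most $t$ clients, an honest $\mathcal O$ always outputs an estimate $\hat\mu$, and $\mathbb E\|\hat\mu-\mu\|^2\le\alpha^2/n^2$.

**Definition 2.3 (Server communication).** This is the largest number of bits sent by the honest servers and $\mathcal O$ in any execution covered by Definition 2.2. Messages are self-delimiting, so silence is not a free signal.

## 3 DME with Fewer than a Third of the Servers Corrupt

Fix constants $k\ge3f+1$. Let $\varepsilon\in(0,1]$, $\delta\in(0,\frac12]$ and $1\le t\le n$. Let $\mathcal T$ be the family of $f$-subsets of $[k]$, let $N=|\mathcal T|$, and fix $T_0\in\mathcal T$. Set $\Lambda=\log\frac{nd}{\varepsilon\delta}$ and
$$g=\lceil n\sqrt d\rceil,\qquad \rho=\frac{\varepsilon^2}{16\ln(2/\delta)},\qquad \sigma=\frac{2g}{\sqrt\rho},\qquad R=2N\sigma\sqrt{d+\ln(8N/\delta)}.$$
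We write $\mathcal N_{\mathbb Z}(\sigma)$ for the discrete Gaussian. Appendix A states the standard facts we use, and Appendix C proves the lemmas of this section.

### 3.1 Building Block: Short Shares with a Pairwise Certificate

Let $m_0=\lfloor\log_2g^2\rfloor+1$, and let $q$ be the least prime above $N^2R^2+2g^2$. For $z=(w,\beta)\in\mathbb F_q^d\times\mathbb F_q^{m_0}$, define
$$\Phi(z)=\Big(\langle w,w\rangle+\sum_{m<m_0}2^m\beta_m-g^2,\ \ (\beta_m^2-\beta_m)_{m<m_0}\Big).$$
Since $\Phi$ is quadratic, there are fixed maps $\Phi_{U,V}$ with $\Phi(\sum_Tz_T)=\sum_{U,V\in\mathcal T}\Phi_{U,V}(z_U,z_V)$.

> **Algorithm 1: $\mathsf{Share}(X)$**
>
> 1. Round each coordinate of $gX$ toward zero, obtaining $w\in\mathbb Z^d$.
> 2. For $T\ne T_0$, draw a *piece* $r_T\sim\mathcal N_{\mathbb Z}(\sigma)^d$. If any of these has norm above $R/N$, reset them all to zero. Put $r_{T_0}=w-\sum_{T\ne T_0}r_T$.
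> 3. Let $\beta$ be the bits of $g^2-\|w\|^2$. Split $\beta=\sum_T\beta_T$ uniformly at random over $\mathbb F_q$, and put $z_T=(r_T\bmod q,\ \beta_T)$.
> 4. For all $U,V$, split $\Phi_{U,V}(z_U,z_V)=\sum_T\pi_{U,V,T}$ uniformly at random. Put $\tau_T=\sum_{U,V}\pi_{U,V,T}$.
> 5. Send server $j$ the following entries: $(r_T,\beta_T)$ if $j\notin T$; $\pi_{U,V,T}$ if $j\notin T$ or $j\notin U\cup V$; and every $\tau_T$.

Server $j$ *accepts* its message if it is present, has the right format, and passes three tests:

- For each $T\not\ni j$: $\|r_T\|\le R$ and $\tau_T=\sum_{U,V}\pi_{U,V,T}$.
- For all $U,V$ with $j\notin U\cup V$: $\sum_T\pi_{U,V,T}=\Phi_{U,V}(z_U,z_V)$.
- $\sum_T\tau_T=0$.

Two servers *agree* on a client if both accept and their copies of all entries addressed to both are equal.

**Lemma 3.1.**

*(i) All pairs of servers agree on an honest client.*

*(ii) If at least $2f+1$ servers agree pairwise on a client, their copies define one piece $r_T$ for each $T$, and $\|\sum_Tr_T\|\le g$.*

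*(iii) Let $A\in\mathcal T$. Given an honest client's pieces, the law of its messages to $A$ depends only on $(r_T)_{T\ne A}$.*

### 3.2 Building Block: Sampling the Disagreements

Let $\kappa=\lceil2\log_2n\rceil$, $K=\lceil R^2/g^2\rceil+\kappa$ and $\ell=\min\{t,5K\}$. Let $h$ be the largest power of two that is at most $\max\{1,t/K\}$. Then
$$t/h\le2K,\qquad h-1\le t/K,\qquad h\ell\le5t,\qquad K\ge d/\rho.\tag{1}$$

For servers $j<l$ and a client $i$, each of the two servers forms a *comparison string* of a fixed length $m_1$. If it accepted, the string is $00$ followed by the entries addressed to both servers. Otherwise the string is $100\cdots0$ for $j$ and $010\cdots0$ for $l$. The two strings are equal exactly when the servers agree on $i$.

Let $\mathbb K$ be the smallest binary field with at least $k^2n^3m_1$ elements. Fix distinct nonzero $\gamma_1,\dots,\gamma_n\in\mathbb K$.

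> **Algorithm 2: $\mathsf{Sample}$**
>
> 1. The servers toss a common random polynomial of degree less than $\kappa$ over $\mathrm{GF}(2^{\lceil\log_2n\rceil})$. Let $S$ be the set of clients $i$ for which its value at the $i$-th field element begins with $\log_2h$ zeros.
> 2. For each pair $j<l$:
>    - Server $j$ picks a uniform $\xi\in\mathbb K$. It reads its comparison string for each $i$ as a binary polynomial and evaluates it at $\xi$, obtaining $c_i$.
>    - It privately sends $l$ the key $\xi$ and the sums $\sum_{i\in S}c_i\gamma_i^m$ for $0\le m<2\ell$.
>    - Server $l$ subtracts its own corresponding sums. If the differences are the sums of a vector with at most $\ell$ nonzero entries, it broadcasts that vector's support. Otherwise it broadcasts the empty list.
> 3. Lists that are malformed or longer than $\ell$ are ignored. Let $D$ be the set of listed clients that lie in $S$.

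Call a client *bad* if some two honest servers do not agree on it. The set $B$ of bad clients is fixed at the end of the first round. By Lemma 3.1(i), it contains only corrupt clients.

**Lemma 3.2.** *All honest servers obtain the same $D\subseteq S$, and $|D|\le k^2\ell$. Conditioned on the first round, the events $i\in S$ are $\kappa$-wise independent, each with probability $1/h$. If $|B|\le t$, then $B\cap S\subseteq D$ except with probability $2/n^2$.*

### 3.3 Protocol and Main Theorem

> **Protocol $\Pi$**
>
> 1. Each client runs $\mathsf{Share}(X_i)$. Let $r_T^{ij}$ be server $j$'s copy of client $i$'s piece $T$, or zero if $j$ does not accept.
> 2. The servers run $\mathsf{Sample}$. They put $\lambda_i=1-h$ for $i\in D$, and $\lambda_i=1$ otherwise.
> 3. For each $T\not\ni j$, server $j$ draws $\zeta_{T,j}\sim\mathcal N_{\mathbb Z}(h\sqrt k\,\sigma)^d$. It sends $\mathcal O$ the report $\sum_i\lambda_ir_T^{ij}+\zeta_{T,j}$, with coordinates clipped to absolute value at most $\lceil nhR\rceil$.
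> 4. For each $T$, $\mathcal O$ takes a coordinatewise median $\hat y_T$ of the $k-f$ reports, counting a missing report as zero. It outputs the projection of $\frac1{gn}\sum_T\hat y_T$ onto the unit ball.

**Theorem 3.3 (Main Theorem).** *For constant $k\ge3f+1$ and the parameters above, $\Pi$ is $(\varepsilon,\delta)$-DP and $(t,\alpha)$-useful with $\alpha^2=O(t^2+d\log(1/\delta)/\varepsilon^2)$. It takes $O(1)$ rounds over point-to-point channels. Each client sends $O(d\Lambda+\Lambda^2)$ bits, and the server communication is*
$$O\Big(\Lambda\Big(d+\log n+\min\Big\{t,\ \frac{(d+\log(1/\delta))\log(1/\delta)}{\varepsilon^2}\Big\}\Big)\Big).$$

The theorem follows from two lemmas and the count below.

**Lemma 3.4 (Error).** *With at most $t$ corrupt clients, $\mathbb E\|\hat\mu-\mu\|^2=O((t^2+d/\rho)/n^2)$.*

**Lemma 3.5 (Privacy).** *With any number of corrupt clients, $\Pi$ is $(\varepsilon,\delta)$-DP.*

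**Efficiency.** Every integer and field element sent has $O(\Lambda)$ bits, and a client sends $O(d+m_0)$ of them. By Fact A.2, the coin toss costs $O(\log^2n)$ bits and the broadcasts cost $O(\ell\log n)$ bits. The pairwise sums cost $O(\ell\Lambda)$ bits and the reports cost $O(d\Lambda)$ bits.

## 4 A Lower Bound with a Third of the Servers Corrupt

In this section the servers may also use a broadcast channel, and any correlated randomness that is independent of the clients' coins.

**Theorem 4.1.** *There is an absolute constant $c>0$ such that the following holds. Let $k\le3f$, $0\le\varepsilon\le1$ and $1\le t\le\min\{\alpha,n\}$. Suppose a $(t,\alpha)$-useful protocol has server communication $C$, and each client's messages to any $f$ servers are $(\varepsilon,\delta)$-DP.*

*(a) If $(\varepsilon+\delta)\alpha\le ct$, then $C\ge c\,nt/\alpha^2-O(\log n)$.*

*(b) If $\delta\le\varepsilon^2/d$ and $\varepsilon\alpha\le c\sqrt{td}$, then $C\ge c\,nt/\alpha^4-O(d\log n)$.*

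The privacy hypothesis is implied by Definition 2.1. Both bounds are trivial if $\alpha>cn$, so assume $\alpha\le cn$.

Split the servers into three groups of size at most $f$, and let the third group crash. If $k\le2f$, take the third group to be empty. Alice simulates the first group and $\mathcal O$, and Bob simulates the second. They use public coins for the servers' randomness, and they stop with output $0$ if the simulation would exceed $C$ bits.

Write $a$ and $b$ for a client's messages to the first and second group. Each is $(\varepsilon,\delta)$-DP on its own. Whenever all but $t$ of the pairs $(a,b)$ are honestly generated, Alice's estimate obeys Definition 2.2.

### 4.1 Protocols with Little Communication Are Nearly Additive

Let $\mathrm{hel}$ denote Hellinger distance. Consider any two-party protocol with at most $C'$ bits, whose input consists of independent pairs $(y_i,z_i)$. Alice holds the $y_i$ and Bob holds the $z_i$. Let $W_i$ consist of a fair coin together with $y_i$ or $z_i$, as the coin dictates.

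Fix $i$, the public coins, and $W_{-i}=(W_j)_{j\ne i}$. Let $p_{yz}$ be the law of the transcript when the $i$-th pair is set to $(y,z)$. The parties' other inputs are now independent of each other, so these laws have the *product form* $p_{yz}(\pi)=\phi_y(\pi)^2\psi_z(\pi)^2$ with $\phi,\psi\ge0$.

Let $p_{y*}$ and $p_{*z}$ be the laws conditioned only on $y_i=y$ and only on $z_i=z$. For $(y,z)$ in the support, define
$$\chi_i(y,z)=\mathrm{hel}(p_{yz},p_{y*})+\mathrm{hel}(p_{yz},p_{*z}).$$

**Lemma 4.2 (after [2]).** $\sum_i\mathbb E\,\chi_i^2\le2C'$, *where the expectation is over the public coins, $W_{-i}$ and $(y_i,z_i)$.*

Now take inputs for Alice indexed by $0\le u<L$ and inputs for Bob indexed by $0\le v\le L$. Call a pair of indices a *cell* $[u,v]$. *Step* $u$ consists of the cells $[u,u]$ and $[u,u+1]$. The cells of successive steps form a path, along which only one party's input changes at a time. Identifying cells with point masses, define the signed measure
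$$Z_{r,s}=\sum_{u=r}^{s-1}\big([u,u+1]-[u,u]\big)-\big([r,s]-[r,r]\big).$$
It compares $s-r$ unit moves with one long move. We extend $p$ linearly to signed measures.

**Lemma 4.3.** *Suppose the cells of steps $r,\dots,s-1$ lie in the support of the $i$-th pair. Put*
$$\mathcal E=(s-r)\sum_{u=r}^{s-1}\big(\chi_i[u,u]+\chi_i[u,u+1]\big)^2.$$
*Then (i) $\mathrm{hel}^2(p_{rr},p_{rs})\le2\mathcal E$, and (ii) $\|p(Z_{r,s})\|_1\le96\,\mathcal E$.*

The point of (ii) is that an $\ell_1$ norm is bounded by $\mathcal E$ itself and not by its square root. Appendix D proves both lemmas and Theorem 4.1(b).

### 4.2 Proof of Theorem 4.1(a)

Let $L=\lceil256\alpha/t\rceil$ and $\eta=1/(3L)$. For small $c$, we have $\varepsilon+\delta\le\eta$. The constructions in the next two steps are made separately for each client.

**The chain.** For $x\in\{0,1\}$, let $P_x$ be the law of $(a,b)$ on input $(x,0,\dots,0)$. By privacy, the $a$-marginals of $P_0$ and $P_1$ are within total variation distance $\eta$, and so are the $b$-marginals. Each pair of marginals can therefore be made equal by adding mass $\eta$ to both. Taking products of the normalized additions gives distributions $E_0,E_1$ such that
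$$P'_0=\frac{P_0+\eta E_0}{1+\eta}\quad\text{and}\quad P'_1=\frac{P_1+\eta E_1}{1+\eta}$$
have the same two marginals. Flag a draw from $P'_x$ as *genuine* if it comes from the component $P_x$.

Draw $(a_0,b_0)$ from $P'_0$. Then alternately draw $b_{u+1}$ from $P'_1$ given $a_u$, and $a_{u+1}$ from $P'_0$ given $b_{u+1}$, until $b_L$ is drawn. Each draw includes its flag. Call the result $\omega$. Since the marginals match, every pair $(a_u,b_{u+x})$, with its flag, has law $P'_x$.

In the two-party problem, Alice's input for this client is $(\omega,u)$ and Bob's is $(\omega,v)$. They use $(a_u,b_v)$ as the client's messages. Let $G_x$ be the input law obtained by drawing $\omega$, choosing $u$ uniformly, setting $v=u+x$, and conditioning on this cell being genuine. Under $G_x$, the messages have exactly the law $P_x$. With $L'=L/(1+\eta)\ge3L/4$,
$$L'G_x=\mathbb E_\omega\sum_{u:\ [u,u+x]\text{ genuine}}[u,u+x].\tag{2}$$

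**The perturbation.** Call a step *good* if both its cells are genuine. Define $\Delta=\mathbb E_\omega\sum Z_{r,s}$, where the sum is over the maximal runs $r,\dots,s-1$ of good steps.

The expected number of runs is at most $1+2L\eta=5/3$. For each $x$, the expected number of genuine cells $[u,u+x]$ outside good steps is at most $L\eta=1/3$. So by (2), $\Delta-L'(G_1-G_0)$ is a difference of two nonnegative measures of mass at most $2$. Their masses are equal, since $\Delta$ has total mass zero. Padding both equally at a cell $[0,0]$ gives
$$\Delta=L'(G_1-G_0)+2(Q_1-Q_0),$$
where $Q_0,Q_1$ are distributions on which $0\le v-u\le L$. The function $v-u$ integrates to zero against every $Z_{r,s}$. Hence
$$\mathbb E_{Q_0}[v-u]-\mathbb E_{Q_1}[v-u]=L'/2.\tag{3}$$

Let $\beta=t/(16n)$. For $\theta\in[0,1]$, draw the clients' two-party inputs independently from
$$\nu_\theta=\frac{1-\beta-\theta\beta L'}2\,G_0+\frac{1-\beta+\theta\beta L'}2\,G_1+\beta\big((1-\theta)Q_0+\theta Q_1\big).$$
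Since $\alpha\le cn$, the first two coefficients are at least $1/4$. Also, $\frac{d}{d\theta}\nu_\theta=\frac\beta2\Delta$. We regard the three components as an honest client with input $0$, an honest client with input $1$, and a corrupt client with nominal input $0$.

**Usefulness distinguishes $\nu_0$ from $\nu_1$.** After the simulation, Bob sends $\sum_iv_i$. Alice clips $\sum_i(v_i-u_i)-n\hat\mu_1$ to $[0,tL]$, obtaining $Y$, and announces "accept" with probability $Y/(tL)$. The total communication is $C'=C+O(\log n)$. Let $F(\theta)$ be the acceptance probability.

Let $J$ be the number of corrupt clients, and let $\Xi$ be the sum of $v_i-u_i$ over them. Then $\sum_i(v_i-u_i)=n\mu_1+\Xi$. There are two cases.

- If $J\le t$, then $\Xi\in[0,tL]$. So $|Y-\Xi|\le n|\hat\mu_1-\mu_1|$, which has conditional expectation at most $\alpha$.
- If $J>t$, then $|Y-\Xi|\le LJ\le LJ(J-1)/t$.

Since $\mathbb E[J(J-1)]\le(t/16)^2$, we obtain $\mathbb E|Y-\Xi|\le\alpha+tL/256\le tL/128$. By (3), $\mathbb E\,\Xi$ drops by $\beta nL'/2\ge3tL/128$ from $\theta=0$ to $\theta=1$. Therefore
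$$F(0)-F(1)\ge1/128.\tag{4}$$

**Little communication does not.** Fix $\theta$, and apply Section 4.1 with the input laws $\nu_\theta$. For client $i$, Lemma 4.3(ii), identity (2) and the bound $G_0+G_1\le4\nu_\theta$ give
$$\|p(\Delta)\|_1\le192L\;\mathbb E_\omega\!\!\sum_{\text{genuine cells}}\!\!\chi_i^2\;\le\;768L^2\,\mathbb E_{\nu_\theta}\chi_i^2.$$
The function $F$ is multilinear in the clients' laws. By the product rule and Lemma 4.2,
$$|F'(\theta)|\le\frac\beta2\cdot768L^2\sum_i\mathbb E\,\chi_i^2\le768\,\beta L^2C'.$$
With (4), this gives $C'=\Omega(n/(tL^2))=\Omega(nt/\alpha^2)$. ∎

## A Preliminaries

**Fact A.1 ([6, 7]).** The law $\mathcal N_{\mathbb Z}(\sigma)$ gives $z\in\mathbb Z$ mass proportional to $e^{-z^2/2\sigma^2}$. It satisfies $\mathbb E e^{\theta z}\le e^{\theta^2\sigma^2/2}$ for all real $\theta$. Consequently, $\mathbb Ez^2\le\sigma^2$ and $\mathbb Ee^{z^2/4\sigma^2}\le\sqrt2$.

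Adding independent samples to an integer vector of $\ell_2$-sensitivity $s$ gives $\frac{s^2}{2\sigma^2}$-zero-concentrated DP (zCDP). The zCDP parameters add under adaptive composition and are preserved by post-processing. For all $\delta'>0$, $\rho$-zCDP implies $(\rho+2\sqrt{\rho\ln(1/\delta')},\delta')$-DP.

**Fact A.2 ([4, 17]).** For constant $k\ge3f+1$, the servers can broadcast $m$ bits, or toss $m$ common uniform bits, with perfect security. This takes $O(1)$ rounds and $O(m)$ bits over private point-to-point channels.

**Fact A.3 (standard; see [2]).** Define $\mathrm{hel}^2(p,p')=1-\sum_\pi\sqrt{p(\pi)p'(\pi)}$. Then $\mathrm{hel}$ is a metric. Total variation distance is at most $\sqrt2\,\mathrm{hel}$, and Kullback–Leibler divergence in nats is at least $2\,\mathrm{hel}^2$.

## B Related Work

Prio [9], fully linear proofs [5], Talwar's protocol [21], PINE [19] and ViSA [22] spend some server communication on every client. SCIF [20], like PRIME, guarantees output with fewer than a third of the servers corrupt, and it validates each input. Whisper [18] and PLASMA [16] verify in batches and pay for each offender that they locate.

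Public-key homomorphic encryption offers a different route. In Willow [3], one server aggregates ciphertexts and a decryption committee does sublinear work. Such protocols are only computationally private, so Theorem 4.1 does not apply to them.

The quantity $t/\varepsilon$ in Theorem 4.1(a) is the manipulation error for counting in the local model [8]. The theorem thus says that, for $k\le3f$ and $\delta\le\varepsilon$, servers that communicate little resist manipulation no better than a locally private protocol does.

## C Proofs for the Protocol

**Proof of Lemma 3.1.** (i) Rounding toward zero gives $\|w\|\le g$. So $\beta$ is defined and $\Phi(w,\beta)=0$. The pieces other than $r_{T_0}$ have norm at most $R/N$, and $\|r_{T_0}\|\le g+(N-1)R/N\le R$. The remaining tests hold by construction.

(ii) Every entry is held, and every test is performed, by all servers outside some set of size at most $2f$. So the given servers hold a unique value for each entry, and these values pass all the tests. Therefore
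$$\Phi\Big(\sum_Tz_T\Big)=\sum_{U,V}\sum_T\pi_{U,V,T}=\sum_T\tau_T=0.$$
Let $w=\sum_Tr_T$ over $\mathbb Z$, and let $\beta=\sum_T\beta_T$. Then $\beta$ is a vector of bits, and $\|w\|^2+\sum_m2^m\beta_m\equiv g^2\pmod q$. Both sides lie in $[0,N^2R^2+2g^2]$, so they are equal as integers. Hence $\|w\|\le g$.

(iii) The coalition $A$ holds $z_T$ exactly for $T\ne A$. The values $\beta_T$ and $\pi_{U,V,T}$ with $T\ne A$ are independent and uniform, whatever the pieces are. The coalition receives $\pi_{U,V,A}$ only if one of its members lies outside $U\cup V$. In that case it holds $z_U$ and $z_V$, so $\pi_{U,V,A}$ is determined by values it already has. Finally, each $\tau_T$ with $T\ne A$ is a sum of known entries, and $\tau_A=-\sum_{T\ne A}\tau_T$. ∎

**Proof of Lemma 3.2.** The first two claims follow from Fact A.2 and the $\kappa$-wise independence of the values of a random polynomial.

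By (1), the $\kappa$-th factorial moment of $|B\cap S|$ is at most $(t/h)^\kappa\le(2K)^\kappa$. Since $\kappa\le K$,
$$\Pr\big[|B\cap S|>5K\big]\le(2K)^\kappa/(4K)^\kappa\le n^{-2}.$$
Outside this event, $|B\cap S|\le\ell$.

Two distinct comparison strings have the same value at $\xi$ with probability at most $m_1/|\mathbb K|$. Over all clients and all honest pairs, the probability of any such collision is at most $n^{-2}$.

Suppose neither failure occurs, and consider an honest pair. The vector of differences of their values on $S$ is nonzero exactly at their disagreements, of which there are at most $\ell$. Any $2\ell$ columns of the Vandermonde matrix $(\gamma_i^m)$ are independent, so this vector is recovered and its support is broadcast. Every client in $B\cap S$ is therefore listed by some honest pair. ∎

**Proof of Lemma 3.4.** Condition on the first round. For $i\notin B$, Lemma 3.1(ii) shows that the honest servers hold common pieces $r_T^i$, and that $w_i=\sum_Tr_T^i$ has norm at most $g$. Define
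$$y_T=\sum_{i\notin B}\lambda_ir_T^i.$$

We first compare $\sum_Ty_T$ with the true sum. We have
$$\sum_Ty_T=\sum_{i\notin B}w_i-h\sum_{i\in D\setminus B}w_i.$$
For an honest client, $\|w_i/g-X_i\|\le\sqrt d/g\le1/n$. By (1), $h|D|\le5k^2t$. So, whatever the corrupt servers do,
$$\Big\|\frac1g\sum_Ty_T-n\mu\Big\|\le1+2t+5k^2t.\tag{5}$$

Next we compare the reports with $y_T$. For an honest $j\notin T$, put
$$e_{T,j}=\sum_{i\in B}\big(1-h\mathbf 1[i\in S]\big)r_T^{ij}+\zeta_{T,j}.$$
The vectors $r_T^{ij}$ are fixed and have norm at most $R$. Their coefficients are pairwise independent, with mean $0$ and variance $h-1$. Hence
$$\mathbb E\|e_{T,j}\|^2\le t(h-1)R^2+4kg^2h^2d/\rho.$$
By (1) and $K\ge R^2/g^2$, the first term is at most $t^2g^2$. If $h>1$, then $h\le t/K$, and so $h^2d/\rho\le t^2$. In all cases,
$$\mathbb E\|e_{T,j}\|^2=O\big(g^2(t^2+d/\rho)\big).\tag{6}$$

Suppose that $B\cap S\subseteq D$. Then $B\cap D=B\cap S$, so the report of an honest $j$, before clipping, is exactly $y_T+e_{T,j}$. Since $y_T$ lies in the clipping box, clipping increases the error in no coordinate. Of the $k-f\ge2f+1$ reports on $T$, at most $f$ are corrupt. So each coordinate of $\hat y_T$ lies between two honest values, and
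$$\|\hat y_T-y_T\|^2\le\sum_{\text{honest }j\notin T}\|e_{T,j}\|^2.$$
Together with (5) and (6), this gives the claimed bound on this event, since the final projection cannot increase the error. The complementary event has probability at most $2/n^2$, and it contributes at most $8/n^2$. ∎

**Proof of Lemma 3.5.** Fix a target client $i$, with rounded input $w$ and pieces $r_T$. We may assume that all other clients are corrupt and that the corrupt servers form a set $A\in\mathcal T$. Indeed, the adversary can run any additional parties honestly.

Consider a simulator that receives two releases:

1. the pieces $(r_T)_{T\ne A}$;
2. once it has chosen an integer $\lambda$ with $|\lambda|\le h$, the vectors $\lambda w+\zeta_{A,j}$ for $j\notin A$.

It samples the target's messages to $A$ by Lemma 3.1(iii). It then plays the honest servers, all of which accept the target.

- The coin toss uses only fresh coins.
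- For two honest servers, the target's terms cancel in the differences. The adversary sees only the broadcast list, which depends only on those differences.
- For an honest server paired with a corrupt one, the target's comparison string consists of entries that $A$ also holds.
- Reports on $T\ne A$ use only known pieces.
- Reports on $A$ are computed from the second release with $\lambda=\lambda_i$, since $r_A=w-\sum_{T\ne A}r_T$.

This reproduces the adversary's view exactly.

Now omit the reset in Algorithm 1, and let the simulator halt if a piece is too long to encode. If $A=T_0$, the first release is independent of $w$. Otherwise it is a function of $w-r_A$ and of independent pieces that do not depend on $w$. The sensitivity of $w$ is $2g$, so the first release is $\frac\rho2$-zCDP. The second release has sensitivity at most $2gh\sqrt k$, so it too is $\frac\rho2$-zCDP. By Fact A.1, the modified view is $(\varepsilon,\delta/2)$-DP.

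By Fact A.1 and Markov's inequality, each sampled piece has norm above $R/N$ with probability at most $2^{d/2}e^{-d-\ln(8N/\delta)}\le\delta/(8N)$. So the real and modified views are within total variation distance $\delta/8$. The real view is therefore DP with parameters $\varepsilon$ and $\delta/2+(1+e^\varepsilon)\delta/8\le\delta$. ∎

## D Proofs for the Lower Bound

**Proof of Lemma 4.2.** Fix the public coins, and let $\mathsf T$ be the transcript. By Fact A.3,
$$\chi_i^2\le\mathrm{KL}(p_{yz}\|p_{y*})+\mathrm{KL}(p_{yz}\|p_{*z}).$$
Taking expectations gives
$$\mathbb E\chi_i^2\le I(z_i;\mathsf T\mid y_i,W_{-i})+I(y_i;\mathsf T\mid z_i,W_{-i})=2I(y_i,z_i;\mathsf T\mid W).$$
The pairs are independent given $W$. So the quantities $I(y_i,z_i;\mathsf T\mid W)$ sum to at most the entropy of $\mathsf T$, which is at most $C'$. ∎

**Proof of Lemma 4.3.** We first prove two facts about a rectangle $\{u,u'\}\times\{v,v'\}$. Let $\varrho=\mathrm{hel}(p_{uv},p_{u'v'})$ be the length of its diagonal, so that $1-\varrho^2=\sum_\pi\phi_u\phi_{u'}\psi_v\psi_{v'}$.

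Summing $(\phi_u^2+\phi_{u'}^2)\psi_v\psi_{v'}\ge2\phi_u\phi_{u'}\psi_v\psi_{v'}$ over transcripts gives the inequality of [2]:
$$\mathrm{hel}^2(p_{uv},p_{uv'})+\mathrm{hel}^2(p_{u'v},p_{u'v'})\le2\varrho^2.$$
By symmetry between the parties,
$$\text{every side of the rectangle has Hellinger length at most }\sqrt2\,\varrho.\tag{7}$$

Next, the Cauchy–Schwarz inequality in $\mathbb R^2$ gives
$$|\phi_u^2-\phi_{u'}^2|\,|\psi_v^2-\psi_{v'}^2|+4\phi_u\phi_{u'}\psi_v\psi_{v'}\le(\phi_u^2+\phi_{u'}^2)(\psi_v^2+\psi_{v'}^2).$$
The right side sums to $4$ over transcripts. Hence
$$\|p_{uv}-p_{uv'}-p_{u'v}+p_{u'v'}\|_1\le4\varrho^2.\tag{8}$$

Consecutive cells of the path share one party's input. Apply the triangle inequality along the path, passing through the laws $p_{u*}$ and $p_{*v}$, and then apply Cauchy–Schwarz. This shows that any two cells in steps $r,\dots,s-1$ are within Hellinger distance $\sqrt{\mathcal E}$.

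For (i), apply (7) to the rectangle with diagonal $[r,r]$, $[s-1,s]$.

For (ii), use induction on $s-r$. The base case holds because $Z_{r,r+1}=0$. If $s-r\ge2$, choose $r<m<s$ so that $m-r$ and $s-m$ are both at most $\frac23(s-r)$. Then
$$Z_{r,s}-Z_{r,m}-Z_{m,s}=[r,m]-[r,s]-[m,m]+[m,s].\tag{9}$$
Apply (7) to the diagonal $[r,r],[m,m]$ and to the diagonal $[m,m],[s-1,s]$. Both $p_{rm}$ and $p_{ms}$ are then within $\sqrt{2\mathcal E}$ of $p_{mm}$, so $\mathrm{hel}^2(p_{rm},p_{ms})\le8\mathcal E$. By (8), the image of (9) under $p$ has $\ell_1$ norm at most $32\mathcal E$. By induction, $Z_{r,m}$ and $Z_{m,s}$ together contribute at most $96\cdot\frac23\mathcal E=64\mathcal E$. ∎

**Proof of Theorem 4.1(b).** Let $X$ be uniform on $\{\pm d^{-1/2}\}^d$. For a given client, let $P$ be the joint law of $X$ and the messages $(a,b)$ on input $X$.

*Step 1: one message says little about $X$.* This is the usual fingerprinting calculation (see [13]). Let $m(a)=\mathbb E[X\mid a]$, and put $\tau=\mathbb E\|m(a)\|^2=\mathbb E\langle X,m(a)\rangle$. Let $a'$ be a copy of $a$ that is independent of $X$.

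Given $X=x$, the laws of $a$ and $a'$ are $(\varepsilon,\delta)$-close. Apply this to the positive and negative parts of $\langle x,m(\cdot)\rangle\in[-1,1]$, and average over $x$:
$$\tau\le\mathbb E\langle X,m(a')\rangle+(e^\varepsilon-1)\,\mathbb E|\langle X,m(a')\rangle|+2\delta\le2\varepsilon\sqrt{\tau/d}+2\delta.$$
Hence $\tau\le4\varepsilon^2/d+4\delta\le\tau_0$, where $\tau_0=8\varepsilon^2/d$. The same bound holds for $b$.

*Step 2: the chain.* Let $L=\lceil2^{15}\alpha^2/t\rceil$ and $J=t(2L-1)\ge2^{15}\alpha^2$. For small $c$, we have $L\tau_0\le2^{-14}$.

For each client, the public coins supply an independent chain. Draw $(X_0,a_0,b_0)$ from $P$. Then alternately draw $(X_{2u+1},b_{u+1})$ from $P$ given $a_u$, and $(X_{2u+2},a_{u+1})$ from $P$ given $b_{u+1}$, until $b_L$ is drawn. Every triple $(X_{2u+x},a_u,b_{u+x})$ with $x\in\{0,1\}$ has law $P$.

Define vectors $U(u),V(v)$ by $U(0)=0$ and $U(u)+V(u+x)=X_{2u+x}$. Then
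$$U(0)+V(L)=X_1-X_2+\dots+X_{2L-1}.$$

*Step 3: the long cell is far from zero.* Let $\Xi$ be the sum of $V(L)$ over any $t$ clients. It has $J$ terms $\pm X_j$. Subtract from each term its conditional mean given the earlier draws. This writes $\Xi=\Xi'+\Xi''$, where $\Xi'$ is a martingale sum and $\Xi''$ is the sum of the conditional means.

Each martingale increment $\xi$ has norm at most $2$, conditional second moment at most $1$, and second moment at least $1-\tau_0\ge\frac12$. So $\mathbb E\|\Xi'\|^2\ge J/2$. For a partial sum $M$, expanding the square gives
$$\mathbb E\big[\|M+\xi\|^4\,\big|\,\text{past}\big]\le\|M\|^4+10\|M\|^2+8,$$
and hence $\mathbb E\|\Xi'\|^4\le8J^2$. By the Paley–Zygmund inequality, $\|\Xi'\|\ge\sqrt J/2$ with probability at least $1/128$.

The $t$ chains contribute independent, mean-zero vectors to $\Xi''$. By Step 1, each has second moment at most $(2L-1)^2\tau_0$. So $\mathbb E\|\Xi''\|^2\le2L\tau_0J$, and $\|\Xi''\|\ge\sqrt J/4$ with probability at most $32L\tau_0\le1/512$. Therefore
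$$\Pr\big[\|\Xi\|\ge\sqrt J/4\big]\ge3/512.\tag{10}$$

*Step 4: the test.* Form $\lfloor n/t\rfloor$ groups of $t$ clients. The $i$-th two-party input is a cell $[u_i,v_i]$, which every client in group $i$ uses in its own chain. Leftover clients use $[0,0]$. Let $\Gamma$ be the sum of $U(u)+V(v)$ over all clients.

After the simulation, Bob sends his part of $\Gamma$. Its coordinates are integer multiples of $d^{-1/2}$, with multipliers of size at most $2nL$. Alice announces whether $\|\Gamma-n\hat\mu\|\ge\sqrt J/8$. The total communication is $C'=C+O(d\log n)$. There are two cases.

- If all cells lie on the path, all messages are honestly distributed and $\Gamma=n\mu$. Alice accepts with probability at most $64\alpha^2/J\le1/512$.
- If one group uses $[0,L]$ instead, regard its clients as corrupt with nominal input $0$. Then $\Gamma=n\mu+\Xi$. By (10) and usefulness, Alice accepts with probability at least $2/512$.

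Now apply Section 4.1 with the cells independent and uniform on the $2L$ cells of the path. For every group $i$, the gap between the two cases, Fact A.3 and Jensen's inequality give $\mathbb E\,\mathrm{hel}^2(p_{00},p_{0L})\ge2^{-19}$. By Lemma 4.3(i), the left side is at most $8L^2\,\mathbb E\chi_i^2$. Summing over $i$ and using Lemma 4.2,
$$2^{-19}\lfloor n/t\rfloor\le16L^2C'.$$
Hence $C'=\Omega(n/(tL^2))=\Omega(nt/\alpha^4)$. ∎
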